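# One Invertible Reflection Has Bounded Stretch

Claude

*Autonomous unpublished manuscript*

## Abstract

An auxiliary reflection maps $x$ to $H(Wx)x$, where $H$ is a Householder matrix. Normalizing Flows require this map to be invertible, and the known guarantee covers only a small set of weights. We determine how much can be gained by enlarging that set. For nonsingular $W$, invertibility alone forces the map to be $21$-Lipschitz in every dimension $d$. It also forces all but one of the singular values of the Jacobian to be at most $9$. The constant $9$ is optimal, and the supremum of the Jacobian determinant is $(1+o(1))\,9^{d-2}$. The proofs rest on an exact characterization of the nonsingular weights that give an invertible map.

## 1 Introduction

Mathiasen & Hvilshøj (2020) replace a long product of Householder reflections by one *auxiliary reflection*, whose normal vector $Wx$ depends on the input. They prove that it is invertible when $W$ is symmetric positive definite with condition number below $3/2$. This constraint hurt the likelihood in their experiments. They remark that other constraints could be used instead, and they conjecture that their unconstrained model stayed invertible during training. How much more could an invertible auxiliary reflection do under the best possible constraint?

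There is no obvious limit. Without constraints the Jacobian can be arbitrarily large, and for most layers, including linear ones, invertibility gives no upper bound on the Jacobian. We show that auxiliary reflections are different: if one stretches too much anywhere, then two inputs collide. The known constraint allows a log-determinant of about $\log 2$ per dimension. The best symmetric constraint allows $\log 3$, and the best constraint of any kind allows $\log 9$.

### 1.1 Our Results

Let $d\ge2$ and $W\in\mathbb R^{d\times d}$. The auxiliary reflection with weight $W$ is

$$f(x)=H(Wx)x,\qquad H(v)=I-2\frac{vv^T}{\|v\|^2},\qquad f(0)=0 .$$

It is defined on all of $\mathbb R^d$ exactly when $W$ is nonsingular, **which we assume throughout**. We write $J=J(x)$ for the Jacobian at $x\neq0$, $\sigma_1\ge\dots\ge\sigma_d$ for singular values, and $\|\cdot\|$ for the Euclidean and spectral norms. Our results involve the matrices

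$$M=W^{-1},\qquad S=M+M^T .$$

**Theorem 1.** *If $f$ is invertible, then for all $x\ne0$,*

$$\|W\|\,\|S\|\le10,\qquad \sigma_2(J(x))\le9,\qquad \sigma_1(J(x))\le21 .$$

*In particular, $f$ is $21$-Lipschitz. If $W$ is also a normal matrix, then $f$ is $9$-Lipschitz. The constant $10$ and both constants $9$ are optimal for every $d\ge3$.*

We do not determine the optimal Lipschitz constant over all weights, which lies between $9$ and $21$. A flow's likelihood depends on the Jacobian determinant, and for that we obtain the exact asymptotics.

**Theorem 2.** *Let $D_d$ be the supremum of $|\det J(x)|$ over all $x\neq 0$ and all $W$ for which $f$ is invertible. For $d\ge3$,*

$$9^{d-2}\le D_d\le21\cdot9^{d-2},\qquad\text{and}\qquad \lim_{d\to\infty}D_d/9^{d-2}=1 .$$

Both theorems use a characterization of invertibility. Let $T_-$ and $T_+$ be the smallest and largest eigenvalues of $S$. Let $E$ be the finite set consisting of $0$ and the real eigenvalues of $M$ and $S$. Define

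$$N_t=S-tI,\qquad L(t,\mu)=I-\mu N_t-(1-\mu t)\,N_tW^TWN_t .$$

**Theorem 3.** *The map $f$ is invertible if and only if for every $t\in(T_-,T_+)\setminus E$ there is a $\mu\in\mathbb R$ with $L(t,\mu)\succeq0$.*

For each $t$, this is a linear matrix inequality in one scalar unknown. A special case gives a constraint that is easy to enforce.

**Corollary 1.** *If $S$ is definite with condition number at most $2$, then $f$ is invertible. For symmetric $W$, the map $f$ is invertible if and only if $W$ is definite with condition number at most $2$.*

The three classes of weights compare as follows.

| Weights | Supremum of $\lvert\det J\rvert$ |
|---|---|
| Symmetric definite, condition number below $3/2$ (previous guarantee) | $2^{d-1}$ |
| All symmetric $W$ with $f$ invertible | $3^{d-1}$ |
| All $W$ with $f$ invertible | $(1+o(1))\,9^{d-2}$ |

Section 2 proves Theorem 3 and the upper bounds. Section 3 gives the matching examples and proves Corollary 1.

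## 2 Normalizing Flows

### 2.1 Background

An invertible network $\Phi$ and the standard Gaussian density $p_z$ define a model density by

$$\log p_{\rm model}(x)=\log p_z(\Phi(x))+\log|\det D\Phi(x)| .$$

Auxiliary reflections preserve norms. Hence, if $\Phi$ consists of $\ell$ invertible auxiliary reflections and any number of orthogonal matrices, then $\log p_{\rm model}\le\log p_z+\ell\log D_d$ everywhere.

We rewrite $f$ in terms of $u=Wx$. Since $2x^TWx=u^TSu$,

$$f(x)=(I-\tau(x)W)x=(M-\tau(x)I)u,\qquad \tau(x)=\frac{u^TSu}{\|u\|^2}\in[T_-,T_+]. \tag{1}$$

Differentiating, with $t=\tau(x)$ and $n=u/\|u\|$, gives

$$J=I-tW-2nn^TN_tW=H(u)N_tW-M^TW. \tag{2}$$

The second equality uses $N_tW=I-tW+M^TW$. Equation (2) is a rearrangement of Theorem 3 of Mathiasen & Hvilshøj (2020).

Replacing $W$ by $cW$, with $c\ne0$, divides $S$ and $\tau$ by $c$. It leaves $f$, $J$ and $\tau(x)W$ unchanged.

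### 2.2 Why Invertibility Bounds the Jacobian (Proof Sketch)

By (1), the preimages of $y$ correspond to the zeros of a scalar function $g_y(t)$, which is quadratic in $y$. If $f$ is invertible, each $g_y$ has one zero and crosses it downwards. Finsler's lemma turns this statement about all $y$ into the inequality $L(t,\mu)\succeq0$.

We then test the inequality on two vectors. Put $\nu=1-\mu t$ and

$$\rho(t)=\|I-tW\| .$$

The top eigenvector of $S$ gives a lower bound on $\nu$, which at $t=\frac25T_+$ reads $\nu\ge\frac13$. The top singular vector of $I-tW$ gives $\nu\rho(\rho-1)\le2$. Together they give $\rho(\frac25T_+)\le3$. Every bound in Theorem 1 follows from this inequality.

### 2.3 Proofs

Section 2.3.1 reduces inversion to a scalar equation. Section 2.3.2 proves Theorem 3. Sections 2.3.3 and 2.3.4 deduce Theorems 1 and 2.

#### 2.3.1 Preimages Are Zeros of a Rational Function

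For $y\ne0$, define the rational functions

$$u_y(t)=(M-tI)^{-1}y,\qquad g_y(t)=u_y(t)^TN_t\,u_y(t),$$

with removable singularities filled in. Expanding $\|y\|^2=\|Mu_y-tu_y\|^2$ gives

$$t\,g_y(t)=\|Mu_y(t)\|^2-\|y\|^2. \tag{3}$$

**Lemma 1.** *Let $y\neq0$.*

*(a) The function $g_y$ is positive near $-\infty$, is negative near $+\infty$, and does not change sign at a pole.*

*(b) Every real zero of $g_y$ equals $\tau(x)$ for some $x$ with $f(x)=y$.*

*(c) If $f(x)=y$ and $t=\tau(x)\notin E$, then $g_y(t)=0$ and*
$$\det J(x)=-\det(I-tW)\,g_y'(t)/\|Wx\|^2 .$$

*In particular, $f$ is always surjective.*

*Proof.* (a) As $|t|\to\infty$, equation (3) gives $tg_y(t)\to-\|y\|^2$. Each pole is an eigenvalue of $M$, so it is nonzero. By (3), $tg_y(t)$ is bounded below, so it tends to $+\infty$ on both sides of a real pole.

(b) Let $g_y(t_0)=0$. By (3), $u_y$ is bounded near $t_0$. Being rational, it has a limit $u$ there. This limit satisfies $(M-t_0I)u=y$ and $u^TN_{t_0}u=0$. So $u\neq0$, and $x=Mu$ has $\tau(x)=t_0$ and $f(x)=y$ by (1).

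(c) By (1), $u=Wx$ equals $u_y(t)$, so $g_y(t)=0$. Moreover,
$$g_y'(t)=2u^TN_t(M-tI)^{-1}u-\|u\|^2 .$$
Apply the matrix determinant lemma to the first formula in (2), and use $W(I-tW)^{-1}=(M-tI)^{-1}$.

Finally, $g_y$ has a zero by (a), so $y$ has a preimage by (b). ∎

We need three forms of one inequality.

**Lemma 2.** *Let $t\notin E$ and $\mu\in\mathbb R$. Put $\nu=1-\mu t$ and $A=I-tW$. The following are equivalent.*

*(i) $g_y'(t)+\mu g_y(t)\le0$ for all $y$.*

*(ii) $L(t,\mu)\succeq0$.*

*(iii) $2x^TA^{-1}x-2\|x\|^2\le\nu\,(\|x\|^2-\|Ax\|^2)$ for all $x$.*

*Proof.* We have $g_y(t)=y^TG(t)y$ for the nonsingular symmetric matrix
$$G(t)=(M-tI)^{-T}N_t(M-tI)^{-1}.$$
Since $M-tI=N_t-M^T$,
$$G^{-1}=(N_t-M^T)N_t^{-1}(N_t-M)=M^TN_t^{-1}M-tI=M^TFM,$$
where $F=N_t^{-1}-tW^TW$. Differentiating in $t$ gives
$$G'+\mu G=-GM^T(F'-\mu F)MG .$$
So (i) is equivalent to $F'-\mu F\succeq0$. As $F'=N_t^{-2}-W^TW$, we have $N_t(F'-\mu F)N_t=L(t,\mu)$. Thus (i) is equivalent to (ii).

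Next fix $y$ and let $x=A^{-1}y=Mu_y(t)$. Then $t\,\frac{dx}{dt}=A^{-1}x-x$. Differentiating (3) and multiplying by $t$ gives
$$tg_y+t^2g_y'=2x^TA^{-1}x-2\|x\|^2 .$$
Using (3) once more,
$$t^2(g_y'+\mu g_y)=2x^TA^{-1}x-2\|x\|^2-\nu\,(\|x\|^2-\|Ax\|^2).$$
Thus (i) is equivalent to (iii). ∎

#### 2.3.2 Invertibility Is a Matrix Inequality

Call $W$ *feasible* if for every $t\notin E$ some $\mu$ satisfies the conditions of Lemma 2. When $t\notin E$ lies outside $[T_-,T_+]$, the matrix $G(t)$ is definite, so such a $\mu$ always exists. Theorem 3 therefore says that $f$ is invertible exactly when $W$ is feasible.

We use the following form of Finsler's lemma (Finsler, 1937; see Pólik & Terlaky, 2007). Appendix A includes a proof.

**Lemma 3.** *Let $G$ and $C$ be symmetric, with $G$ nonsingular. If $y^TGy=0$ implies $y^TCy\ge0$, then $C-\mu G\succeq0$ for some $\mu\in\mathbb R$.*

The next lemma bounds $\nu$ from above.

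**Lemma 4.** *(a) If the conditions of Lemma 2 hold and $\rho=\rho(t)>1$, then $\nu\rho(\rho-1)\le2$.*

*(b) If $W$ is feasible, then $\|I-\lambda W\|\le1$ for every real eigenvalue $\lambda$ of $M$.*

*Proof.* (a) Take a unit vector $x$ with $A^TAx=\rho^2x$. Then $A^{-T}x=Ax/\rho^2$ has norm $1/\rho$, so $x^TA^{-1}x\ge-1/\rho$. Condition (iii) gives $\nu(\rho^2-1)\le2+2/\rho$. Multiply by $\rho/(\rho+1)$.

(b) Let $t=(1-\alpha)\lambda\notin E$ with $0<\alpha<1$. An eigenvector $x$ of $M$ for $\lambda$ satisfies $Ax=\alpha x$. Condition (iii) then gives $\nu\ge2/(\alpha(1+\alpha))$, which tends to infinity as $\alpha\to0$. If $\rho(\lambda)>1$, this contradicts (a), because $\rho$ is continuous. ∎

**Proof of Theorem 3.** Suppose $f$ is invertible. By Lemma 1(b), each $g_y$ has at most one real zero. By Lemma 1(a), $g_y$ is positive before that zero and negative after it. Hence $g_y(t)=0$ implies $g_y'(t)\le0$. For $t\notin E$, Lemma 3 with $G=G(t)$ and $C=-G'(t)$ gives condition (i). So $W$ is feasible.

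Conversely, suppose $W$ is feasible. As $f$ is surjective and preserves norms, it suffices to show that $f(x_1)=f(x_2)=y\ne0$ implies $x_1=x_2$. Put $t_i=\tau(x_i)$, with $t_1\le t_2$.

*Case $t_1=t_2$.* With $A=I-t_1W$ we have $Ax_1=Ax_2=y$. If $A$ is nonsingular, we are done. Otherwise $t_1$ is an eigenvalue of $M$, and $I-A^TA\succeq0$ by Lemma 4(b). Since $\|Ax_i\|=\|x_i\|$, we get $(I-A^TA)x_i=0$. Thus $x_1=A^Ty=x_2$.

*Case $t_1<t_2$.* We derive a contradiction. Let
$$Z=\{x\ne0:\ \tau(x)\in E\ \text{ or }\ \det J(x)=0\}.$$
The rational function $\tau$ is nonconstant, so its level sets have measure zero. The rational function $\det J$ is not identically zero, by surjectivity and Sard's theorem. Hence $Z$ and $f(Z)$ have measure zero. Outside $Z\cup\{0\}$ the map $f$ is a local diffeomorphism, so $f^{-1}(f(Z))$ also has measure zero. The nonzero points $x$ with $f(x)\notin f(Z)$ are therefore dense.

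Fix such an $x$. By Lemma 1(b,c), every real zero of $g_{f(x)}$ lies outside $E$ and is simple. By condition (i), the derivative at each zero is negative. The sign does not change at poles, so two consecutive zeros cannot both have negative derivative. Thus $\tau(x)$ is the only zero, and $g_{f(x)}(s)$ has the sign of $\tau(x)-s$ for all $s\notin E$.

Now fix $s\in(t_1,t_2)\setminus E$. Letting such points $x$ tend to $x_1$ gives $g_y(s)\le0$. Letting them tend to $x_2$ gives $g_y(s)\ge0$. So the rational function $g_y$ vanishes identically, contradicting Lemma 1(a). ∎

#### 2.3.3 Invertibility Implies a Bounded Jacobian

We now bound $\nu$ from below. The bound requires a sign condition, which comes from an explicit collision.

**Lemma 5.** *Let $f$ be invertible, and let $Se=Te$ with $\|e\|=1$ and $T>0$. Then $\|We\|\le2/T$.*

*Proof.* Suppose $p=\|We\|^2>4/T^2$. Then there are real numbers $s\ne t$ with $s+t=T$ and $st=1/p$. Put $u=sWe-e$. If $u=0$, then $Me=se$, so $T=2e^TMe=2s$ and $s=t$. Hence $u\ne0$.

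Let $q=e^TWe$. Since $W^TSW=W+W^T$,
$$u^TSu=2s^2q-2sTq+T,\qquad \|u\|^2=s^2p-2sq+1 .$$
It follows that $u^TN_tu=s(1-pst)=0$. By (1), the point $x=Mu$ has $\tau(x)=t$ and
$$f(x)=(M-tI)(sWe-e)=Te-Me-We/p .$$
Exchanging $s$ and $t$ gives a point with the same image and a different value of $\tau$. This contradicts injectivity. ∎

**Lemma 6.** *Let $f$ be invertible and $T=T_+>0$. Let $e$ be a unit vector with $Se=Te$. Then $\rho=\rho(\frac25T)$ satisfies*
$$\rho(\rho-1)\le6\left(1-\tfrac6{25}T^2\|We\|^2\right).$$
*In particular, $\rho\le3$.*

*Proof.* Let $t\in(0,T/2)\setminus E$. Put $s=T-t$ and $c=1-st\|We\|^2$. Since $st<T^2/4$, Lemma 5 gives $c>0$. As $W$ is feasible, there is a $\mu$ with $L(t,\mu)\succeq0$. Using $N_te=se$ and $\mu t=1-\nu$,
$$0\le t\,e^TL(t,\mu)e=t-(1-\nu)s-\nu ts^2\|We\|^2=t-s+\nu sc .$$
So $\nu\ge(s-t)/(sc)>0$. Therefore
$$\rho(t)(\rho(t)-1)\le\frac{2sc}{s-t}.$$
This follows from Lemma 4(a) when $\rho(t)>1$, and it is trivial otherwise. Let $t\to\frac25T$. ∎

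**Proof of Theorem 1.** Suppose $T_+>0$, and put $B=I-\frac25T_+W$. Then $\|B\|\le3$ by Lemma 6, and
$$T_+W=\tfrac52(I-B),\qquad I-T_+W=\tfrac52B-\tfrac32I .$$
Hence $T_+\|W\|\le10$. By convexity of the norm, for $0\le t\le T_+$,
$$\|I-tW\|\le\Big(1-\frac t{T_+}\Big)+\frac t{T_+}\Big(\frac52\|B\|+\frac32\Big)\le9. \tag{4}$$
If $T_-<0$, the same argument applies to $-W$. We conclude that $\|W\|\|S\|\le10$, and that $\|I-tW\|\le9$ for all $t\in[T_-,T_+]$.

Now let $t=\tau(x)$. By (2), $J$ differs from $I-tW$ by a matrix of rank at most one. Thus
$$\sigma_2(J)\le\|I-tW\|\le9. \tag{5}$$

Put $b=N_tn$. Then $b\perp n$ and $t^2+\|b\|^2=\|Sn\|^2\le\|S\|^2$. Equation (2) reads
$$I-J=\big[(tI+nb^T-bn^T)+(nb^T+bn^T)\big]W .$$
The two matrices in parentheses have norms $\sqrt{t^2+\|b\|^2}$ and $\|b\|$. So $\|J\|\le1+2\|S\|\|W\|\le21$. Since $f$ is continuous everywhere and smooth away from $0$, integration along segments shows that $f$ is $21$-Lipschitz.

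Finally, let $W$ be normal. Then $M^TW$ is orthogonal, so by (2) it suffices to prove $\|N_tW\|\le8$. The matrix $N_tW$ is normal, with eigenvalues $(2\operatorname{Re}m-t)/m$, where $m$ runs over the eigenvalues of $M$. The case $t=0$ is immediate. Otherwise, rescale $W$ so that $t>0$ and $T_+=10$.

Put $r=|m|$. Clearly $2\operatorname{Re}m-t\le2r$. Lemma 6 gives $|m-4|\le3r$, which implies $r\ge1$ and $\operatorname{Re}m\ge2-r^2$. Therefore
$$t-2\operatorname{Re}m\le\min\{6+2r^2,\ 10+2r\}\le8r,$$
where we use the first term for $1\le r\le3$ and the second for $r\ge3$.

Optimality of the constants is Proposition 1 in Section 3.1. ∎

#### 2.3.4 The Largest Jacobian Determinant

For the exact asymptotics, we show that a nearly extremal Jacobian has two directions that it barely stretches.

**Proof of Theorem 2.** Proposition 1 gives $D_d\ge9^{d-2}$. By homogeneity, $J(x)x=f(x)$, and this vector has norm $\|x\|$. So $\sigma_d(J)\le1$. With $t=\tau(x)$ and $A=I-tW$, Theorem 1 and (5) give
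$$|\det J|\le21\,\|A\|^{d-2}\le21\cdot9^{d-2}. \tag{6}$$

For each $d$, choose an invertible $f$ and a point $x$ with $|\det J(x)|\ge(1-1/d)D_d$. All limits below are as $d\to\infty$. The lower bound on $D_d$ and (6) force $\|A\|\to9$. In particular, $t\neq0$ for large $d$. Rescale $W$ so that $t>0$ and $T_+=10$. Then $\|W\|\le1$, and (4) forces
$$t\to10,\qquad \rho(4)\to3 .$$

*The rank-one term vanishes.* Since $\|A\|\le1+10\|W\|$, we eventually have $\|W\|\ge\frac12$, and hence $\|S\|\le20$. Thus $0\preceq10I-S\preceq30I$. The vector $b=N_tn$ is the component of $(S-10I)n$ orthogonal to $n$, so
$$\|b\|^2\le\|(10I-S)n\|^2\le30\,(10-t)\to0 .$$
By (2), $\|J-A\|\to0$. In particular, $\sigma_1(J)\le9+o(1)$.

*A plane is almost fixed.* Take a unit vector $e$ with $Se=10e$. Since $\rho(4)\to3$, Lemma 6 gives $\varepsilon:=\|We\|\to0$. We have $e^TMe=5$ and $M^Te=10e-Me$, so $\|M^Te\|=\|Me\|$. Also $(M^Te)^TWe=1$, so $\|Me\|\ge1/\varepsilon$. The unit vector $e'=Me/\|Me\|$ therefore satisfies
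$$\|We'\|\le\varepsilon,\qquad |e^Te'|\le5\varepsilon .$$
Thus $e$ and $e'$ span a plane on which $W$ has norm $o(1)$. On this plane, both $A$ and $J$ have norm at most $1+o(1)$. The min-max principle gives $\sigma_{d-1}(J)\le1+o(1)$.

Multiplying the singular values gives
$$|\det J|\le(9+o(1))\cdot9^{d-3}\cdot(1+o(1))=(1+o(1))\,9^{d-2}. \qquad ∎$$

## 3 Examples

We apply Theorem 3 to three families of weights.

### 3.1 Weights That Approach the Limit

The extremal weights differ from the identity in a single $2\times2$ block.

**Proposition 1.** *Let $d\ge3$, $k\ge7$ and $T=10-384/k^2$. Define the normal matrix $W$ by*
$$W^{-1}=I_{d-2}\oplus R,\qquad R=\begin{pmatrix}T/2&-k\\k&T/2\end{pmatrix}.$$
*Then $f$ is invertible and $\|W\|\|S\|=T$. At every nonzero $x$ in the last coordinate plane, $J(x)$ has $d-2$ singular values equal to $T-1$ and two equal to $1$.*

Letting $k\to\infty$ proves the optimality claims in Theorem 1 and the lower bound in Theorem 2.

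*Proof.* We have $2<T<10$ and
$$S=2I_{d-2}\oplus TI_2,\qquad W^TW=I_{d-2}\oplus\gamma I_2,\qquad \gamma=\frac1{k^2+T^2/4}\le\frac1{k^2}.$$
So $\|W\|=1$ and $\|S\|=T$. For $2<t<T$, choose $\mu=1/(10-t)$. The matrix $(10-t)L(t,\mu)$ is diagonal. Its first $d-2$ diagonal entries equal
$$8-(10-2t)(t-2)^2=2(t-1)(t-4)^2\ge0 .$$
Its last two equal
$$10-T-\gamma(10-2t)(T-t)^2\ \ge\ 10-T-\frac{6\cdot64}{k^2}=0 .$$
By Theorem 3, $f$ is invertible.

For $x$ in the last coordinate plane, $\tau(x)=T$ and $N_Tn=0$. So (2) gives
$$J=I-TW=(1-T)I_{d-2}\oplus(-R^TR^{-1}),$$
and the last block is orthogonal. ∎

**Remark.** The upper bounds need $f$ to be defined everywhere. On $\mathbb R^2\times\mathbb R^2$, the singular weight $W(x_1,x_2)=(x_2,0)$ gives $f(x_1,x_2)=(H(x_2)x_1,x_2)$. This is a bijection of its domain $\{x_2\ne0\}$, and its Jacobian is unbounded.

### 3.2 Symmetric Weights and a Wider Constraint

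**Proof of Corollary 1.** Let $S$ be definite with condition number at most $2$. After changing the sign of $W$ if necessary, $0<T_-\le T_+\le2T_-$. For $t\in(T_-,T_+)$, choose $\mu=1/t$. Then $L(t,\mu)=2I-S/t\succeq0$, so $f$ is invertible by Theorem 3.

For symmetric $W$ we have $S=2W^{-1}$, which proves sufficiency in that case. Conversely, if $f$ is invertible, Lemma 4(b) gives $|1-w'/w|\le1$ for all eigenvalues $w,w'$ of $W$. That is, $0<w'/w\le2$. ∎

This also gives the first two rows of the table. Let $W$ be symmetric and definite with condition number $\kappa$. By (2), $J=H(u)(2I-tW)-I$, and the eigenvalues of $tW$ lie in $[2/\kappa,2\kappa]$. Hence $\|J\|\le2\kappa-1$. Together with $\sigma_d(J)\le1$, this gives
$$|\det J|\le(2\kappa-1)^{d-1}.$$
Equality holds for $W=\operatorname{diag}(1,\kappa,\dots,\kappa)$ at the first coordinate vector.

Corollary 1 guarantees invertibility for the parameterization
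$$W=(I+VV^T+K)^{-1},\qquad \|V\|\le1,\quad K=-K^T,$$
with no bound on $K$. Up to scaling, this family contains every symmetric weight with invertible $f$. It also contains every nonsingular $W=I-U$ with $U$ orthogonal, since then $S=I$. Mathiasen & Hvilshøj (2020, Appendix B.3) initialize their unconstrained flow at $I-U$, and report that their constraint rules this initialization out.

### 3.3 Weights Near the Orthogonal Initialization

Let $\delta=\sigma_d(I-U)$. A perturbation of size $\delta$ is needed to make $I-U$ singular, but one of order $\delta^2$ can already make $f$ non-invertible.

**Corollary 2.** *Let $U$ be orthogonal with $\delta>0$. If $\|W-(I-U)\|\le\delta^2/12$, then $f$ is invertible. If $\delta\le1/12$ and $\|I-U\|\ge1$, then $f$ is not invertible for $W=I-U+6\delta^2I$.*

*Proof.* Let $\eta=\|W-(I-U)\|\le\delta^2/12$. Since $\delta\le2$, we have $\eta\le\delta/6$ and $\eta\le1/3$. In particular, $W$ is nonsingular. The identity $S-I=M^T\big(I-(I-W)^T(I-W)\big)M$ gives
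$$\|S-I\|\le\frac{2\eta+\eta^2}{(\delta-\eta)^2}\le\frac7{25}<\frac13 .$$
So Corollary 1 applies.

For the second claim, put $\eta=6\delta^2$. The matrix $W$ is normal. Its eigenvalues are $w+\eta$, where $w$ is an eigenvalue of $I-U$ and so satisfies $2\operatorname{Re}w=|w|^2$. Then $|w+\eta|^2=(1+\eta)|w|^2+\eta^2$, so $W$ is nonsingular and $\|W\|\ge1$. Taking $|w|=\delta$, we find that $S$ has the eigenvalue
$$2\operatorname{Re}\frac1{w+\eta}=\frac{13}{1+42\delta^2}>10 .$$
By Theorem 1, $f$ is not invertible. ∎

This does not decide whether any particular training run stays invertible. It does give a cheap way to refute it: a weight with $\|W\|\|S\|>10$ has colliding inputs, even if Newton's method reconstructs every test image.

## 4 Related Work

**Auxiliary Reflections.** The closest work is Mathiasen & Hvilshøj (2020). It introduced the layer, the weights $I-U$, the Jacobian formula and the sufficient condition with constant $3/2$. We know of no later improvement of that condition, and of no earlier upper bound that follows from invertibility alone. Their proof derives invertibility from a non-vanishing Jacobian determinant using Hadamard's theorem. That step requires $d\ge3$: for $W=\operatorname{diag}(1,-1)$, the map has non-vanishing determinant and covers the circle three times. Theorem 3 does not use this step, and it also covers invertible maps with critical points.

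**Other Reflection Layers.** Products of Householder reflections appear in recurrent networks (Mhammedi et al., 2017) and in variational inference (Tomczak & Welling, 2016). There the reflections do not depend on the vector being reflected, so the Jacobian is orthogonal. Zhang et al. (2026) use related input-dependent rank-one updates as residual connections.

**Limits of Flows.** Kong & Chaudhuri (2020) prove depth lower bounds for local planar flows and Householder flows. Verine et al. (2021) study how bi-Lipschitz bounds limit expressivity. Invertible residual networks (Behrmann et al., 2019) impose a Lipschitz bound in order to obtain invertibility. Theorem 1 is an implication in the opposite direction.

**Similar Ideas.** Reducing a problem on a sphere to a scalar equation for a resolvent norm is standard for trust-region problems (Moré & Sorensen, 1983). The condition that quadratic forms cross zero in one direction is familiar from Rayleigh functionals (Duffin, 1955; Jacob et al., 2014). Passing from such a condition to a multiplier is Finsler's lemma. Our contribution is the resulting characterization for auxiliary reflections, the two opposing bounds on the multiplier, and the matching examples.

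## 5 Conclusion

We characterized the nonsingular weights for which an auxiliary reflection is invertible. For symmetric weights, the known constant $3/2$ improves to $2$ and no further. For general weights, the supremum of the Jacobian determinant rises to $(1+o(1))\,9^{d-2}$, and no constraint that ensures invertibility can allow more. It remains open whether the Lipschitz constant $9$, which is optimal for normal weights, holds for all weights.

## A Appendix

### A.1 Proof of Lemma 3

The lemma is classical. If $G$ is definite, take $|\mu|$ large and of the appropriate sign.

Otherwise $G$ is indefinite. Take any $p,q$ with $p^TGp=1$ and $q^TGq=-1$. The polynomial
$$r\mapsto(p+rq)^TG(p+rq)=1+2r\,p^TGq-r^2$$
has roots $r_+>0>r_-$ with $r_+r_-=-1$. By assumption, $(p+r_\pm q)^TC(p+r_\pm q)\ge0$. Multiply the inequality for $r_+$ by $-r_-$, multiply the one for $r_-$ by $r_+$, and add. The mixed terms cancel, leaving
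$$(r_+-r_-)\,(p^TCp+q^TCq)\ge0 .$$
So there is a real $\mu$ with $-q^TCq\le\mu\le p^TCp$ for all such $p$ and $q$. By scaling, $y^T(C-\mu G)y\ge0$ whenever $y^TGy\ne0$. When $y^TGy=0$, the same inequality is the assumption. ∎
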